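# SHARP DETECTION BOUNDARY FOR SPARSE GAUSSIAN COVARIANCE TESTING UNDER MEMORY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the detection boundary for testing that a $p\times p$ Gaussian covariance matrix is diagonal when the $n$ observations arrive as a stream and memory is limited. The alternatives are those of Chen, Qiu and Zhang (2023): among the $q=p(p-1)/2$ pairs of variables, $q^{1-\beta}$ have correlations of size at least $\sqrt{2r\log(q)/n}$, with $\beta>1/2$ and boundedly many such pairs per variable. Suppose that $n=p^{\xi+o(1)}$ and $\log^2p=o(n)$, and that the test has $p^{\kappa+o(1)}$ bits and $p^{o(1)}$ passes. Put $\gamma=\min\{1,\max(\kappa/2,\kappa-\xi)\}$. For $\beta<\gamma$ the boundary is $r=\gamma\,\mathrm{DB}(\beta/\gamma)$, where DB is the Ingster–Donoho–Jin curve, and a one-pass thresholding test attains it. For $\beta>\gamma$ no constant $r$ is detectable. Thus any polynomial saving over storing the data or the sample covariance matrix raises the boundary at every sparsity level. The main tool is a bound on how many entries of a random Gram matrix a short message can reveal.

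*Keywords and phrases:* Communication constraint, Covariance matrix, Detection boundary, Minimax lower bound, Streaming data, Thresholding.

## 1. Introduction

The boundary for detecting rare and weak normal means was found by Ingster (1997) and Donoho and Jin (2004). It is

$$\mathrm{DB}(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta\le1.\end{cases}\tag{1.1}$$

Chen, Qiu and Zhang (2023), henceforth CQZ, proved that (1.1) is also a lower boundary for testing a diagonal Gaussian covariance. Their multi-level thresholding test attains it for $5/8-\xi/16<\beta<1$ when $n\asymp p^\xi$ with $\xi\in(0,2]$.

That test uses every sample correlation. A direct implementation keeps either order $p^2$ running sums or all $np$ data entries. Since only a few pairs carry signals, one might hope to keep the same boundary with much less memory, by sketching or by screening pairs over several passes. We show that this is impossible and determine the loss exactly.

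The closest earlier result is due to Dagan and Shamir (2018), who strengthened Shamir (2014). They showed that finding one Gaussian pair with correlation $\rho$, using $M$ bits and $J$ passes, requires

$$nJM\gtrsim p^2/\rho^2\qquad\text{provided that }\rho\lesssim p^{-3},\tag{1.2}$$

both up to logarithmic factors. The proviso confines (1.2) to sample sizes of about $p^6$ or more. They noted that the bound must fail when $\rho$ is well above $p^{-1/2}$, and left its range of validity open.

Other constrained problems have been studied at the level of rates. These include sparse mean estimation (Braverman et al., 2016), distributed testing of means (Szabó, Vuursteen and van Zanten, 2023), and detection of sparse means and sparse principal components (Garg et al., 2026). These results do not give the constant in a covariance detection boundary.

We prove the following for Gaussian data with $n=p^{\xi+o(1)}$ and $\log^2p=o(n)$.

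1. If $JM=p^{\kappa+o(1)}$, every test is asymptotically powerless below $\gamma\,\mathrm{DB}(\beta/\gamma)$, and at every fixed $r$ when $\beta>\gamma$ (Theorem 1).
2. For $\beta<\gamma$, a thresholding test attains this boundary if $J=p^{o(1)}$. When $\xi\ge1$, it does so for any $J$, provided $M\ge\log^3p$ (Theorem 2).
3. The same boundary holds when $K$ sites exchange $p^{\kappa+o(1)}$ bits interactively, for $\log p\le K\le p^{o(1)}$. If $\xi>0$, the condition $K\ge\log p$ can be weakened to $K\to\infty$ (Theorem 3).

The case $\beta=1$ of Theorem 1 is the single-pair problem. At the sample size $n\asymp\rho^{-2}\log p$, it gives $JM\ge\min(p^2,np)^{1-o(1)}$, which is the correct exponent. This settles the range question of Dagan and Shamir at that sample size. We do not treat their trade-off for larger samples.

The difficulty is the dependence among sample correlations. Up to logarithmic factors, $M$ bits can hold $M/n$ whole variables and hence determine $(M/n)^2$ correlations, which may be far more than $M$. The correlations therefore cannot be treated as independent coordinates. Lemma 1 shows that no encoding reveals much more than $M+(M/n)^2$ of them. Proposition 1 then shows that choosing them adaptively gives no gain in the exponent.

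Section 2 describes the model and the lower boundary. Section 3 constructs the test, Section 4 gives its power, and Section 5 treats distributed data. All proofs are in the Appendix.

## 2. Hypotheses and minimax detection boundary

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N_p(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors, with $\boldsymbol\Sigma=(\sigma_{ij})$. The variances are unknown and lie in a fixed interval $[C_2,\tau]$ with $C_2>0$. The means are unknown and satisfy $\max_j|\mu_j|\le p$, a bound used only to store numbers with $O(\log p)$ bits.

### 2.1. Sparse signals and streaming tests

Let $q=p(p-1)/2$ and $m=\lfloor q^{1-\beta}\rfloor$, and fix $C_1\ge1$. The class $\mathcal U(\beta,r_0,\tau)$ of CQZ consists of covariance matrices with exactly $m$ nonzero entries above the diagonal. Each has magnitude at least $\sqrt{2r_0\log(q)/n}$, and each row has at most $C_1$ nonzero off-diagonal entries. We test

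$$H_0:\boldsymbol\Sigma\text{ is diagonal}\qquad\text{vs.}\qquad H_a:\boldsymbol\Sigma\in\mathcal U(\beta,r_0,\tau).\tag{2.1}$$

Write $r=r_0\tau^{-2}>0$ for the standardized signal strength. The risk of a test $W\in\{0,1\}$ is

$$\mathrm{Risk}(W)=\sup_{H_0}\mathbb P(W=1)+\sup_{H_a}\mathbb P(W=0).$$

A test belongs to $\mathcal W(M,J)$ if it reads $\mathbf X_1,\dots,\mathbf X_n$ in order $J$ times and retains a state in $\{0,1\}^M$ between observations. Each update is an arbitrary measurable function of the time, the state, the current observation and a random seed independent of the data. The decision depends on the final state and the seed. Computation is unrestricted, and the seed does not count as memory.

**Assumption 1.** As $p\to\infty$, $n=p^{\xi+o(1)}$ for some $\xi\in[0,\infty)$, and $\log^2p=o(n)$.

This covers both growth regimes of CQZ, with $\xi=0$ for their exponential regime. For a budget exponent $\kappa\ge0$, define

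$$\gamma=\min\{1,\max(\kappa/2,\ \kappa-\xi)\}\tag{2.2}$$

and, for $\beta\in(1/2,1]$,

$$\mathrm{DB}(\beta,\gamma)=\begin{cases}\beta-\gamma/2,&\beta\le3\gamma/4,\\(\sqrt\gamma-\sqrt{\gamma-\beta})^2,&3\gamma/4<\beta\le\gamma,\\\infty,&\beta>\gamma.\end{cases}\tag{2.3}$$

The finite part of (2.3) equals $\gamma\,\mathrm{DB}(\beta/\gamma)$.

### 2.2. Detection lower boundary

As in Dagan and Shamir (2018), we pass from streaming tests to communication protocols. In an *$(L,b,B)$-protocol*, each of $L$ parties holds $b$ observations. At each of $B$ steps, the bits announced so far determine a speaker. The speaker announces one more bit, computed from its own data and the earlier bits. The decision $W$ is a function of the transcript.

Let $\mathbb P_0$ denote sampling from $N(\mathbf0,\mathbf I_p)$. For a pair $e=\{i,j\}$, let $\mathbb P_e$ denote the same model with $\sigma_{ij}=\sigma_{ji}=\rho$.

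**Proposition 1.** *Suppose that $b=p^{\xi+o(1)}$, $B\le p^{\kappa+o(1)}$, $Lb\rho^2=\{2r+o(1)\}\log q$, and*

$$L\to\infty,\qquad L\le4\log p,\qquad b\,p^{-C/L}/\log p\to\infty\ \text{ for every constant }C>0.\tag{2.4}$$

*Then for each fixed $a\in[1,2]$, uniformly over $(L,b,B)$-protocols,*

$$\Big|\sum_e\{\mathbb P_e(W=1)-\mathbb P_0(W=1)\}\Big|\le q^{\max\{1/2,\ \gamma/a+(a-1)r\}+o(1)}.$$

After division by $q$, this bounds the effect of one randomly placed signal. The bound is small enough to be summed over the $m$ edges of the random matching prior of CQZ, which gives our main result.

**Theorem 1.** *Suppose Assumption 1 holds, $JM=p^{\kappa+o(1)}$ and $\beta\in(1/2,1]$. If $r<\mathrm{DB}(\beta,\gamma)$, then*

$$\inf_{W\in\mathcal W(M,J)}\mathrm{Risk}(W)\to1.$$

*This remains true if the means and variances are known to be $0$ and $\tau$.*

## 3. Thresholding test

### 3.1. Selecting and storing the correlations

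Clip each data entry to $[-2p,2p]$ and round it to a multiple of $(p^3n)^{-1}$. An entry, or a sum of $n$ products of entries, then takes $O(\log p)$ bits. For a large constant $C$, consider two ways to obtain the sample correlations on a set $F$ of $N$ pairs. They are subsampled forms of the storage schemes discussed by Dagan and Shamir (2018).

*Pair design.* Draw $N=\min\{q,J\lfloor M/(C\log p)\rfloor\}$ pairs uniformly without replacement and divide them evenly among the passes. For each current pair, keep the two sums, the two sums of squares and the sum of products.

*Variable design.* Draw $v=\min\{p,\lfloor M/(Cn\log p)\rfloor\}$ variables uniformly without replacement and store all their observations in one pass. Let $F$ consist of the $N=v(v-1)/2$ pairs among them.

We use the design with the larger $N$.

**Assumption 2.** $JM=p^{\kappa+o(1)}$ and $M\ge\log^3p$. Either $J=p^{o(1)}$ or $\kappa\notin(2\xi,2)$.

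Under Assumptions 1 and 2, $N=q^{\gamma+o(1)}$. The interval $(2\xi,2)$ is empty when $\xi\ge1$.

### 3.2. Multi-level counting test

Let $\hat\rho_e$ be the sample correlation of the pair $e$, and let $\tilde\rho_e$ be its value on the rounded data. Define

$$T(s)=\sum_{e\in F}\mathbb I(n\tilde\rho_e^2\ge2s\log q),\qquad\pi_0(s)=\mathbb P_0(n\hat\rho_e^2\ge2s\log q).$$

With $\mathcal S=\{j/\lceil\log p\rceil:1\le j\le\lceil\log p\rceil\}$, the test $W^*$ rejects when

$$\max_{s\in\mathcal S}\frac{T(s)-N\pi_0(s)}{\{1+N\pi_0(s)\}^{1/2}}>\log p.\tag{3.1}$$

The counters take $O(\log^2p)$ bits, so $W^*\in\mathcal W(M,J)$ for large $p$. The test does not depend on $\beta$ or $r$. It is a conservatively calibrated form of higher criticism (Donoho and Jin, 2004) and of the CQZ test. Because it needs no limiting distribution, low thresholds are allowed.

**Proposition 2.** *Under Assumptions 1 and 2, $\sup_{H_0}\mathbb P(W^*=1)\to0$.*

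## 4. Power analysis and optimal memory

**Theorem 2.** *Under Assumptions 1 and 2, if $1/2<\beta<\gamma$ and $r>\mathrm{DB}(\beta,\gamma)$, then $\mathrm{Risk}(W^*)\to0$.*

Thus $p^{o(1)}$ passes give the same boundary as one pass. Taking $\gamma=1$ also shows that the Gaussian lower bound of CQZ is attained on the interval $1/2<\beta\le5/8-\xi/16$ that their optimality result omits.

Solving (2.2) and (2.3) for $\kappa$ gives the memory needed for a given signal. Let

$$\gamma^*=\begin{cases}2(\beta-r),&r\le\beta/3,\\(\beta+r)^2/(4r),&\beta/3<r\le\beta,\\\beta,&r>\beta,\end{cases}\qquad\kappa^*=\gamma^*+\min(\gamma^*,\xi).$$

**Corollary 1.** *Suppose Assumption 1 holds, $\beta\in(1/2,1)$, $J=p^{o(1)}$ and $M=p^{\kappa+o(1)}$.*

*(i) For $r>\mathrm{DB}(\beta)$, the minimax risk over $\mathcal W(M,J)$ tends to $0$ if $\kappa>\kappa^*$ and to $1$ if $\kappa<\kappa^*$.*

*(ii) The minimax risk tends to $0$ for every $r>\mathrm{DB}(\beta)$ if and only if $\kappa\ge\min(2,1+\xi)$.*

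Part (ii) follows because $\mathrm{DB}(\beta,\gamma)$ is strictly decreasing in $\gamma\in[\beta,1]$.

Two questions remain open. We do not settle the critical cases $r=\mathrm{DB}(\beta,\gamma)$ and $\beta=\gamma$. Also, for polynomially many passes with $2\xi<\kappa<2$, Theorem 1 holds but we have no matching test.

## 5. Distributed data

Suppose that $K$ sites hold $n/K$ observations each. They share a random seed and run a protocol as in Section 2.2, with no restriction on the number of rounds.

**Theorem 3.** *Suppose Assumption 1 holds, $\beta\in(1/2,1]$, $K=p^{o(1)}$, and the total communication is $B=p^{\kappa+o(1)}$ bits. Assume either that $K\ge\log p$, or that $\xi>0$ and $K\to\infty$. The minimax risk tends to $1$ if $r<\mathrm{DB}(\beta,\gamma)$. It tends to $0$ if $\beta<\gamma$ and $r>\mathrm{DB}(\beta,\gamma)$.*

Growth of $K$ cannot be dropped. For fixed $K$, one site can detect any $r>K\,\mathrm{DB}(\beta)$ by itself and announce a single bit.

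## APPENDIX A: PROOFS

We write TV for total variation distance, KL for Kullback–Leibler divergence and $\mathcal L$ for a law. Let $g$ be the law of $\sqrt b$ times one coordinate of a uniform unit vector in $\mathbb R^b$. By Jensen's inequality, its even moments are at most those of $N(0,1)$. Hence, for $Z\sim g$,

$$\mathrm E\exp(tZ)\le\exp(t^2/2),\qquad\mathrm E\exp(Z^2/4)\le\sqrt2.\tag{A.1}$$

### A.1. What a message reveals about a Gram matrix

Let $u_1,\dots,u_p$ be independent uniform unit vectors in $\mathbb R^b$, with $p\ge3$. Put $Z_e=\sqrt b\langle u_i,u_j\rangle$ for $e=\{i,j\}$. By rotation invariance, the $Z_e$ are pairwise independent with law $g$. For a discrete random variable $\Pi$ on the same probability space, define

$$D_e=\max_{e'\ne e}\mathrm{TV}\{\mathcal L(Z_e,Z_{e'}\mid\Pi),\ g\otimes\mathcal L(Z_{e'}\mid\Pi)\}.\tag{A.2}$$

Small $D_e$ means that $\Pi$ says little about $Z_e$, even in combination with any one other entry. The next lemma is an analogue for Gram matrices of Chang's inequality. Its last step follows the entropy proof of that inequality by Impagliazzo, Moore and Russell (2014).

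**Lemma 1.** *There is an absolute constant $C$ with the following property. If $\eta\in(0,1)$, $b\ge C\eta^{-4}\log p$, and $\Pi$ takes at most $2^B$ values with $B\ge\log p$, then*

$$\mathrm E\,\#\{e:D_e>\eta\}\le C\eta^{-12}\{B+(B\log(p)/b)^2\}.$$

*Proof.* Put $\zeta=\eta^2/16$ and $d=\lfloor c\zeta^2b/\log p\rfloor$ for a small absolute constant $c$. If $C$ is large, then $d\ge1$ and $2d+2\le\zeta b$.

*Step 1: small sets of vectors are nearly orthogonal.* Let $\mathcal H$ be the event that every set of at most $2d$ of the vectors has a Gram matrix with eigenvalues in $[1-\zeta,1+\zeta]$.

The singular values of a $b\times k$ standard Gaussian matrix, $k\le b$, lie in $\sqrt b\pm(\sqrt k+x)$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001). Take $x=\zeta\sqrt b/20$, normalize the columns, and use a union bound over at most $p^{2d}$ sets. This gives $\mathbb P(\mathcal H^c)\le1/q$.

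Fix $k\le2d$ vectors whose Gram matrix $G$ has eigenvalues in that interval. Their inner products with an independent uniform unit vector, multiplied by $\sqrt b$, have density

$$\frac{\Gamma(b/2)}{\Gamma\{(b-k)/2\}(\pi b)^{k/2}}(\det G)^{-1/2}\Big(1-\frac{z^{\mathrm T}G^{-1}z}b\Big)_+^{(b-k-2)/2}.$$

The first factor is at most $(2\pi)^{-k/2}$, so the density is at most

$$\{2\pi(1-\zeta)\}^{-k/2}\exp\Big\{-\frac{(1-\zeta)\|z\|^2}{2(1+\zeta)}\Big\}\le\exp(2\zeta k)\prod_{i=1}^k\tilde g(z_i),\tag{A.3}$$

where $\tilde g$ is the $N\{0,(1+\zeta)/(1-\zeta)\}$ density. The case $k=1$ gives $\mathrm{TV}(g,\tilde g)\le2\zeta\le\eta/4$.

*Step 2: fixing the message.* Call a value $\omega$ regular if $\mathbb P(\Pi=\omega)\ge2^{-B}/q$ and $\mathbb P(\mathcal H^c\mid\Pi=\omega)\le\eta/8$. The other values have total probability at most $(1+8/\eta)/q$. They contribute at most $1+8/\eta$ to the expectation.

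Fix a regular $\omega$, and let $\nu$ be the law of $u=(u_1,\dots,u_p)$ given $\{\Pi=\omega\}\cap\mathcal H$. Then

$$d\nu/d\mathcal L(u)\le2^{B+1}q\,\mathbb I(\mathcal H).\tag{A.4}$$

Let $F_0=\{e:D_e>\eta\}$. For each $e\in F_0$, choose a partner $e'$ attaining the maximum in (A.2). Conditioning on $\mathcal H$ moves each of the two laws in (A.2) by at most $\eta/8$. Replacing $g$ by $\tilde g$ costs at most $\eta/4$. Writing $\nu_{e,e'}$ and $\nu_{e'}$ for the laws of $(Z_e,Z_{e'})$ and $Z_{e'}$ under $\nu$, Pinsker's inequality gives

$$\mathrm{KL}(\nu_{e,e'}\,\|\,\tilde g\otimes\nu_{e'})\ge\eta^2/2,\qquad e\in F_0.\tag{A.5}$$

*Step 3: extracting a subgraph.* View $F_0$ as a graph, and let each edge be owned by an endpoint of smallest degree. A vertex that owns $k$ edges has $k$ neighbours of degree at least $k$, so $k^2\le2|F_0|$. Retain $\min(k,d)$ of its edges. The retained set $F_1$ satisfies

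$$|F_1|\ge\min\{|F_0|,\ d(|F_0|/2)^{1/2}\}.\tag{A.6}$$

Independently, put each vertex in a set $V$ with probability $1/2$, and mark each of the $q$ pairs with probability $1/2$. Keep $e\in F_1$ if its owner is the only vertex of $e\cup e'$ in $V$, and $e$ is marked while $e'$ is not. Each edge is kept with probability at least $1/64$. Fix an outcome for which the kept set $F_2$ has $|F_2|\ge|F_1|/64$.

Let $F_3$ be the set of partners of edges in $F_2$ that meet $V$. It is disjoint from $F_2$, and $|F_3|\le|F_2|$. Every pair in $F_2\cup F_3$ has exactly one endpoint in $V$. Every vertex of $V$ lies in at most $2d$ of these pairs.

*Step 4: entropy.* Under the original law, the vectors indexed by $V$ are independent and uniform given $u_{V^c}$. Apply (A.3) at each vertex of $V$, for those $u_{V^c}$ compatible with $\mathcal H$, and then use (A.4). It follows that the law of $(u_{V^c},Z_{F_3},Z_{F_2})$ under $\nu$ has density at most $2^{B+1}q\exp(4\zeta|F_2|)$ with respect to $\mathcal L(u_{V^c})\otimes\tilde g^{\otimes(F_2\cup F_3)}$. Its divergence from this product law is therefore at most

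$$\log(2^{B+1}q)+\eta^2|F_2|/4.$$

For every $e\in F_2$, the variable $Z_{e'}$ is a function of $(u_{V^c},Z_{F_3})$. Apply the chain rule, revealing $(u_{V^c},Z_{F_3})$ first. By convexity of KL and (A.5), each $e\in F_2$ contributes at least $\eta^2/2$. Hence $|F_2|\le4\eta^{-2}\log(2^{B+1}q)$. The lemma follows from (A.6), since $d$ is of order $\eta^4b/\log p$. □

### A.2. Proof of Proposition 1

All expectations are under $\mathbb P_0$. With $\Lambda_e=d\mathbb P_e/d\mathbb P_0$, the quantity to bound is $|\mathrm E\{W\sum_e(\Lambda_e-1)\}|$.

Fix $\epsilon\in(0,1/4)$, and put $K_0=8r+16$ and $K_1=\sqrt{2rK_0}+1$. Choose a constant $\delta\in(0,1/2)$ such that

$$4\sqrt{r\delta K_0}<\epsilon,\qquad3\delta\{1+\log(2/\delta)\}<\epsilon.\tag{A.7}$$

We take $p$ large, so that $L\le3\log q$ and $\delta L\ge1$.

*Step 1: removing the norms.* Write the data of party $\ell$ on variable $j$ as $R_{j\ell}u_{j\ell}\in\mathbb R^b$, where $\|u_{j\ell}\|=1$. For $e=\{i,j\}$, put $Z_{e\ell}=\sqrt b\langle u_{i\ell},u_{j\ell}\rangle$ and $\mathbf Z_e=(Z_{e1},\dots,Z_{eL})$. The vectors $\mathbf Z_e$ are pairwise independent with law $g^{\otimes L}$. They are independent of the array $R$ of norms.

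The bivariate normal density gives $\Lambda_e=\exp(\langle\theta_e,\mathbf Z_e\rangle-c_e)$, where

$$\theta_{e\ell}=\frac{\rho R_{i\ell}R_{j\ell}}{(1-\rho^2)\sqrt b},\qquad c_e=\frac{\rho^2\sum_\ell(R_{i\ell}^2+R_{j\ell}^2)}{2(1-\rho^2)}+\frac{Lb}2\log(1-\rho^2).$$

Let $\mathcal G=\{\max_{j,\ell}|R_{j\ell}^2/b-1|\le(\log(p)/b)^{1/4}\}$. Under $\mathbb P_0$ and under each $\mathbb P_e$, its complement has probability at most $2pL\exp\{-(b\log p)^{1/2}/8\}$. This is smaller than any fixed power of $1/p$. Uniformly on $\mathcal G$,

$$\theta_{e\ell}^2=\{2r+o(1)\}\log(q)/L,\qquad c_e=\{r+o(1)\}\log q.\tag{A.8}$$

Let $w_e=\mathrm E(\Lambda_e\mid R)$. Given the norms of either endpoint of $e$, its mean is $1$. The variables $w_e-1$ are therefore centred and uncorrelated. By (A.1) and (A.8), $w_e\le q^{o(1)}$ on $\mathcal G$. Also,

$$\mathrm Ew_e^4\le\mathrm E\Lambda_e^4=\{(1-\rho^2)^3(1-9\rho^2)\}^{-Lb/2}=q^{O(1)}.$$

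Cauchy–Schwarz on $\mathcal G^c$ now gives $\mathrm Ew_e^2\le q^{o(1)}$, so $\mathrm E|\sum_e(w_e-1)|\le q^{1/2+o(1)}$.

The contribution of $\mathcal G^c$ to $\mathrm E\{W\sum_e(\Lambda_e-w_e)\}$ is at most $2\sum_e\mathbb P_e(\mathcal G^c)=o(1)$ in absolute value. **From now on we condition on a value of $R$ in $\mathcal G$.** All bounds are uniform in this value.

*Step 2: truncation and low order terms.* Let $f_e=\Lambda_e\mathbb I(\|\mathbf Z_e\|^2\le K_0\log q)$, viewed as a function of $\mathbf Z_e$. By (A.1) and Cauchy–Schwarz,

$$\mathrm E(\Lambda_e-f_e)\le q^{r+o(1)}(2^{L/2}q^{-K_0/4})^{1/2}\le1/q.$$

It thus suffices to bound $\mathrm E\{W\sum_e(f_e-\mathrm Ef_e)\}$. By (A.8), $f_e\le q^{K_1}/2$.

For $S\subset\{1,\dots,L\}$, let $\mathrm E_S$ integrate the coordinates outside $S$ against $g$, keeping those in $S$ fixed. For $|S|\le2\delta L$ and $a'\in\{1,a\}$, (A.1), (A.7) and (A.8) give

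$$\|\mathrm E_Sf_e^{a'}\|_\infty\le\exp\Big\{a'\|\theta_{eS}\|\sqrt{K_0\log q}+\frac{a'^2}2\|\theta_e\|^2-a'c_e\Big\}\le q^{a'(a'-1)r+\epsilon}.\tag{A.9}$$

For a bounded function $h$ on $\mathbb R^L$, split its Hoeffding decomposition into

$$h^{\rm lo}=\sum_{|S|\le\delta L}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\mathrm E_{S'}h,\qquad h^{\rm hi}=h-h^{\rm lo}.$$

The double sum has at most $\exp[\delta L\{1+\log(2/\delta)\}]\le q^\epsilon$ terms. Moreover,

$$\mathrm E_Sh^{\rm hi}\equiv0\qquad\text{for }|S|\le\delta L.\tag{A.10}$$

Put $A=q^{\gamma/a+(a-1)r}$, $\phi_e=f_e\mathbb I(f_e\le A)$ and $\psi_e=f_e\mathbb I(f_e>A)$. Then $\phi_e^2\le A^{2-a}f_e^a$ and $\psi_e\le A^{1-a}f_e^a$. By (A.9),

$$\|f_e^{\rm lo}\|_\infty,\ \|\phi_e^{\rm lo}\|_\infty,\ \|\psi_e^{\rm lo}\|_\infty\le q^{2\epsilon},\qquad\|\psi_e^{\rm lo}\|_\infty\le A^{1-a}q^{a(a-1)r+2\epsilon}.\tag{A.11}$$

In particular, $\phi_e^{\rm hi}$ and $\psi_e^{\rm hi}$ are bounded by $q^{K_1}$. We use the decomposition

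$$f_e-\mathrm Ef_e=(f_e^{\rm lo}-\mathrm Ef_e)+\phi_e^{\rm hi}+\psi_e^{\rm hi}.$$

The first terms are centred and pairwise independent, so

$$\mathrm E\Big|\sum_e(f_e^{\rm lo}-\mathrm Ef_e)\Big|\le q^{1/2+2\epsilon}.\tag{A.12}$$

*Step 3: few pairs are exposed.* Set $\eta=(\epsilon/3)\,2^{-1/\delta}q^{-(2K_1+2)/(\delta L)}$. Then

$$2^L(2\eta)^{\delta L}\le q^{-2K_1-2},\qquad(1+\eta)^L\le q^\epsilon.\tag{A.13}$$

By (2.4), $\eta=q^{-o(1)}$ and $b\eta^4/\log p\to\infty$.

Let $\Pi_t$ denote the first $t$ bits of the transcript. The event that $\Pi_t$ takes a given value is a product of events, one for each party. Hence the parties' directions remain independent given $\Pi_t$, and a new bit changes only the speaker's conditional law.

Let $D_{e\ell}(t)$ be (A.2) for the directions of party $\ell$ and the message $\Pi_t$. Put $D_e(t)=\max_\ell D_{e\ell}(t)$. Pairwise independence gives $D_e(0)=0$. Let $t_e$ be the first time at which $D_e(t)>\eta$, and call $\mathcal E=\{e:t_e\le B\}$ the set of *exposed* pairs. It is a function of $\Pi_B$.

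The difference of the two laws in (A.2) is linear in the conditional law of the directions, and that conditional law is a martingale in $t$. So $D_e(t)$ is a submartingale with values in $[0,1]$. On $\{t_e=t\}$,

$$\eta<\mathrm E\{D_e(B)\mid\Pi_t\}\le\eta/2+\mathbb P\{D_e(B)>\eta/2\mid\Pi_t\}.$$

Consequently $\mathbb P(e\in\mathcal E)\le(2/\eta)\,\mathbb P\{D_e(B)>\eta/2\}$. Apply Lemma 1 to each party, with $\eta/2$ and $\max(B,\log p)$. Together with $|\mathcal E|\le q$, this yields

$$\mathrm E|\mathcal E|\le q^{\gamma+o(1)}.\tag{A.14}$$

*Step 4: unexposed pairs are negligible.* Let $h$ satisfy $\mathrm E_Sh\equiv0$ for $|S|\le\delta L$, and let $h$ and $h'$ both be bounded by $q^{K_1}$. We claim that for every $e'\ne e$,

$$|\mathrm E\{h(\mathbf Z_e)h'(\mathbf Z_{e'})\mid\Pi_B\}|\le q^{-2}\qquad\text{on }\{e\notin\mathcal E\}.\tag{A.15}$$

On this event, the conditional law of $(\mathbf Z_e,\mathbf Z_{e'})$ is $\bigotimes_\ell(g\otimes\nu'_\ell+\Delta_\ell)$. Here $\nu'_\ell$ is a probability law and $\Delta_\ell$ is a signed measure of total absolute mass at most $2\eta$. Expand the product according to the set $S$ of factors equal to $\Delta_\ell$. A term with $|S|\le\delta L$ vanishes when we integrate over $Z_{e\ell}$ for $\ell\notin S$. By (A.13), the other terms total at most $q^{2K_1}2^L(2\eta)^{\delta L}\le q^{-2}$. This proves (A.15).

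Taking $h'=1$ and using (A.10), we see that the unexposed pairs contribute at most $2/q$ in absolute value to $\mathrm E\{W\sum_e(\phi_e^{\rm hi}+\psi_e^{\rm hi})\}$.

*Step 5: exposure hardly increases the likelihood ratio.* Condition on $t_e=t$ and on $\Pi_t$, and let $\ell_0$ be the last speaker. The law of $\mathbf Z_e$ is a product $\bigotimes_\ell\nu_\ell$. For $\ell\ne\ell_0$, the factor $\nu_\ell$ is the same as at time $t-1$. Hence $\nu_\ell\le g+(\nu_\ell-g)_+$, where the last measure has mass at most $\eta$. Expanding these factors gives

$$\mathrm E(f_e^a\mid\Pi_t)\le\sum_{S\not\ni\ell_0}\eta^{|S|}\|\mathrm E_{S\cup\{\ell_0\}}f_e^a\|_\infty\le q^{a(a-1)r+2\epsilon}+q^{-2}.$$

Here we used (A.9) for $|S|\le\delta L$, the bound $f_e^a\le q^{2K_1}$ for the other sets, and (A.13). By (A.14) and the definition of $A$,

$$\mathrm E\sum_{e\in\mathcal E}f_e^a\le A^aq^{2\epsilon+o(1)}.\tag{A.16}$$

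*Step 6: summing over exposed pairs.* From $\psi_e\le A^{1-a}f_e^a$, (A.11), (A.14) and (A.16),

$$\mathrm E\sum_{e\in\mathcal E}|\psi_e^{\rm hi}|\le Aq^{2\epsilon+o(1)}.\tag{A.17}$$

For $h_e=\phi_e^{\rm hi}(\mathbf Z_e)$ we need cancellation, although $\mathcal E$ depends on the data. Related arguments, which track the variance of a sum given a memory state or transcript, appear in Braverman, Garg and Woodruff (2020) and Sawettamalya and Yu (2026).

For $e\ne e'$, pairwise independence gives $\mathrm Eh_eh_{e'}=0$. Therefore

$$|\mathrm E\{h_eh_{e'}\mathbb I(e,e'\in\mathcal E)\}|=|\mathrm E\{h_eh_{e'}\mathbb I(e\notin\mathcal E\text{ or }e'\notin\mathcal E)\}|\le q^{-2},$$

by (A.15) applied to whichever pair is unexposed. Since $h_e^2\le2A^{2-a}f_e^a+2q^{4\epsilon}$ and $q^\gamma\le A^2$,

$$\mathrm E\Big(\sum_{e\in\mathcal E}h_e\Big)^2\le1+\mathrm E\sum_{e\in\mathcal E}h_e^2\le A^2q^{4\epsilon+o(1)}.\tag{A.18}$$

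Steps 1 and 4, with (A.12), (A.17) and (A.18), bound the required quantity by $(q^{1/2}+A)q^{2\epsilon+o(1)}$. As $\epsilon$ is arbitrary, the proposition follows. □

### A.3. Proof of Theorem 1

Take $L=\lceil\log p\rceil$ and $b=\lceil n/L\rceil$. Divide the stream into $L$ consecutive blocks, adding unused observations at the end if necessary. For a fixed seed, a test in $\mathcal W(M,J)$ becomes an $(L,b,JLM)$-protocol: each party announces the state after processing its block. Assumption 1 implies (2.4) and $Lb/n\to1$.

Let $\rho=\sqrt{2r\log(q)/n}$. Draw pairs $e_1,\dots,e_m$ successively, each uniformly among the pairs of unused variables. This is possible because $m=o(p)$. Let $Q_j$ be the mixture law of the data with mean zero, variances $\tau$, correlation $\rho$ on $e_1,\dots,e_j$, and no other correlations. Then $Q_0$ satisfies $H_0$, and $Q_m$ is a mixture of laws satisfying $H_a$.

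To compare $Q_j$ with $Q_{j+1}$, condition on the seed, on $e_1,\dots,e_j$, and on all observations of these $2j$ variables. These objects have the same law under both mixtures. After rescaling, what remains is a protocol on $p'=p-2j$ standard normal variables, with either no correlated pair or one uniformly chosen pair.

Since $p'/p\to1$ uniformly in $j<m$, Proposition 1 applies along every sequence of choices of $j$, and hence uniformly. Summing over $j$ gives

$$|Q_m(W=1)-Q_0(W=1)|\le q^{-\beta+\max\{1/2,\ \gamma/a+(a-1)r\}+o(1)}.$$

It remains to find $a\in[1,2]$ with $\gamma/a+(a-1)r<\beta$.

- If $\beta>\gamma$, take $a=1$.
- If $\beta\le3\gamma/4$, take $a=2$.
- Otherwise, choose $r'$ strictly between $\max(r,\gamma/4)$ and $\mathrm{DB}(\beta,\gamma)$, and take $a=\sqrt{\gamma/r'}$. Then $\gamma/a+(a-1)r\le\gamma-(\sqrt\gamma-\sqrt{r'})^2<\beta$.

Thus $\mathrm{Risk}(W)\ge1-o(1)$ uniformly in $W$. A constant test has risk $1$. □

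### A.4. Proofs of Proposition 2 and Theorem 2

*Rounding.* With probability tending to one, uniformly under both hypotheses, no entry is clipped and all sample variances exceed $C_2/2$. Then $\max_e|\tilde\rho_e-\hat\rho_e|\le(qn)^{-1}$. So $T(s)$ lies between the unrounded counts at the two thresholds $\sqrt{2s\log(q)/n}\pm(qn)^{-1}$ for $|\hat\rho_e|$. The null density of $\hat\rho_e$ is at most $\sqrt n$, so either shift changes $N\pi_0(s)$ by at most $1$. We work below with these unrounded counts.

*Size.* Under $H_0$, the sample correlations are pairwise independent by rotation invariance. Given $F$, each count therefore has variance at most $1+N\pi_0(s)$. Chebyshev's inequality and a union bound over $\mathcal S$ bound the rejection probability by $O(1/\log p)+o(1)$. This proves Proposition 2.

*Number of selected signals.* Under $H_a$, let $m'$ be the number of signal pairs in $F$. Its mean is $mN/q=q^{\gamma-\beta+o(1)}\to\infty$. In both designs, the inclusion indicators of disjoint pairs are nonpositively correlated, so $\mathrm{Var}(m')\le(1+2C_1)\mathrm Em'$. We may therefore condition on a set $F$ for which $m'/\mathrm Em'\in[1/2,2]$.

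*Variances.* The neighbourhood of a pair consists of its endpoints and all variables correlated with either endpoint. It has at most $2C_1+2$ elements.

Let $e$ and $e'$ be pairs without signals, and suppose that an endpoint of $e'$ lies outside the neighbourhood of $e$. That variable is independent of the other variables in $e\cup e'$. By rotation invariance, $\hat\rho_{e'}$ is then independent of $\hat\rho_e$. Hence the count over pairs without signals has mean at least $(N-m')\pi_0(s)-1$ and variance $O\{1+N\pi_0(s)\}$.

The sample correlations of two signal pairs are independent unless one pair meets the neighbourhood of the other. So the count over signal pairs, whose mean we denote by $\Delta$, has variance $O(\Delta)$.

*Means.* By (A.1) in dimension $n-1$, $\pi_0(s)\le q^{-s+o(1)}$. For a pair with correlation $\varrho$, the Bartlett decomposition (Anderson, 2003) gives

$$\frac{\hat\rho_e}{(1-\hat\rho_e^2)^{1/2}}\overset d=\frac{G+\varrho(1-\varrho^2)^{-1/2}\chi_{n-1}}{\chi_{n-2}},$$

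where $G\sim N(0,1)$ and the three variables are independent. The event $\chi_{n-2}\le\sqrt n\le\chi_{n-1}$ has probability tending to $1/4$. Every signal has $|\varrho|\ge\sqrt{2r\log(q)/n}$, so the normal tail gives

$$\Delta\ge q^{\gamma-\beta-(\sqrt s-\sqrt r)_+^2+o(1)}.$$

Take $s\in\mathcal S$ converging to $s^*=\min(4r,\gamma)$. We claim that

$$\gamma-\beta-(\sqrt{s^*}-\sqrt r)_+^2>(\gamma-s^*)/2\ge0.$$

If $4r\le\gamma$, the claim reads $r>\beta-\gamma/2$. This holds because $\mathrm{DB}(\beta,\gamma)\ge\beta-\gamma/2$. If $4r>\gamma$, it reads $r>(\sqrt\gamma-\sqrt{\gamma-\beta})^2$. This is the hypothesis when $\beta>3\gamma/4$, and otherwise it follows from $r>\gamma/4$.

Also $(\sqrt{s^*}-\sqrt r)_+^2<s^*$. Thus $\Delta$ exceeds both $m'\pi_0(s)$ and $\{1+N\pi_0(s)\}^{1/2}$ by a positive power of $q$. By Chebyshev's inequality, (3.1) holds with probability tending to one, uniformly under $H_a$. □

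### A.5. Proof of Theorem 3

For the lower bound, if $K\le2\log p$, take $L=K$ and $b=n/K$. Otherwise merge the sites into groups of $\lfloor K/\log p\rfloor$, padding the last group with unused observations. This gives $\log p\le L\le2\log p+1$. In both cases $Lb/n\to1$ and (2.4) holds, so the argument of Section A.3 applies.

For the upper bound, run $W^*$ with $J=1$ and $M=\lfloor B/K\rfloor$. Each site announces the state after processing its observations. Since $\gamma>\beta$ implies $\kappa>0$, Assumption 2 holds and Theorem 2 applies. □
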